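# Strongly-Typed Agents are Safe One Factor at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents run gradient descent on shared parameters, one agent's progress can come at another's expense. Balduzzi (2017) proved that, to first order, this never happens in a strongly-typed game. We give a simpler proof under the same hypotheses. An agent's update splits into pieces that each move a single latent factor. Each nonzero piece helps the agent who makes it, and agents never disagree about a single factor, so no piece harms anyone. The argument needs neither simultaneous diagonalization nor the expansion of a product of gradients. It extends to steps of finite size when each factor affects the losses in a fixed direction.

## 1. Introduction

*"Divide and conquer"*

A gradient step is chosen to reduce one loss, with no regard for any other. Balduzzi (2017) calls a game *safe* if such steps nevertheless cause no first-order increase in anybody's loss. The main result of that paper, its theorem 2, derives safety from a structural condition called *strong-typing*. The proof constructs a basis adapted to both the players and the losses, and computes the inner products of the players' gradients in that basis.

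**A proof by signs.** Our contribution is to obtain the sign of each inner product without computing it. Two observations suffice. An orthogonal projection of an agent's gradient, if nonzero, gives a descent step for that agent. A step that moves only one latent factor cannot help one agent while harming another. Section 2 recalls the setting and section 3 gives the proof.

**Implications.** Both observations have analogues that compare losses before and after a step. Section 4 uses them to show that, under an additional sign condition, a finite step harms nobody. The permitted step size depends only on the smoothness of the mover's own loss.

**Scope and related work.** The definitions and the theorem are Balduzzi's. His is the only earlier proof of the general statement that we know of; the direct proofs in his appendix A4 cover only quadratic games. We do not treat his separate result on convergence to Nash equilibria.

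Our ingredients are familiar. Equation (1) below reflects the standard fact that a product of commuting orthogonal projections is an orthogonal projection. That fact is lemma 2 of Balduzzi (2017), and we verify what we need of it on the spot.

Comparing signs one component at a time is also an established idea in algorithm design. Chen et al. (2020) and Parascandolo et al. (2021) mask gradient coordinates according to their sign agreement across objectives. Dong et al. (2022) expand task gradients in an orthogonal basis and retain the components on which the tasks agree. Those methods modify an update to remove conflict. Here the decomposition certifies that the unmodified update has none.

**Terminology.** We work in $V=\mathbb{R}^D$ with $\langle \mathbf{u},\mathbf{v}\rangle=\mathbf{u}^\intercal\mathbf{v}$ and write $[N]=\{1,\ldots,N\}$. The partial derivative of $g$ in its $l^{\text{th}}$ argument is $\partial_l g$. The player making an update is the *mover*.

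## 2. Safety

### 2.1. Types

An **orthogonal projection** is a matrix with $\boldsymbol{\pi}^2=\boldsymbol{\pi}=\boldsymbol{\pi}^\intercal$.

**Definition 1.** *A **type** on $V$ is a family of orthogonal projections $\boldsymbol{\pi}_1,\ldots,\boldsymbol{\pi}_R$ that sum to the identity and satisfy $\boldsymbol{\pi}_r\boldsymbol{\pi}_s=0$ whenever $r\neq s$.*

### 2.2. Games

**Definition 2.** *A **game** with players $[N]$ is specified by a type on $V$, a feasible set $\mathcal{H}\subset V$, and, for each player $n$, a loss $\ell_n$ and a projection $\boldsymbol{\pi}_{\rho(n)}$ from the type.*

Different players may share a projection. Under gradient descent, player $m$ subtracts a positive multiple of its **update** $\boldsymbol{\pi}_{\rho(m)}\nabla\ell_m(\mathbf{w})$ from the joint action $\mathbf{w}$. Since updates are subtracted, a vector $\mathbf{v}$ *helps* player $n$ if $\langle\mathbf{v},\nabla\ell_n\rangle>0$ and *harms* player $n$ if $\langle\mathbf{v},\nabla\ell_n\rangle<0$.

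**Definition 3.** *A game is **safe** if no update harms any player:*

$$\big\langle \boldsymbol{\pi}_{\rho(m)}\nabla\ell_m(\mathbf{w}),\,\nabla\ell_n(\mathbf{w})\big\rangle\geq 0\quad\text{for all } m,n\in[N]\text{ and }\mathbf{w}\in\mathcal{H}.$$

## 3. Strongly-Typed Games

### 3.1. Warmup: What if there is only one factor?

Suppose every loss is a function $\ell_n=g_n(z)$ of the same scalar $z(\mathbf{w})$, and that the derivatives $g_n'(z)$ never have opposite signs. A nonzero update helps the mover, so it pushes $z$ in the direction the mover prefers. Nobody prefers the opposite direction, so nobody is harmed.

With several factors, a step could help the mover by gaining on one factor and losing on another that matters more to someone else. We will see that gradient descent in a strongly-typed game never makes such a trade.

### 3.2. Safety, one factor at a time

**Definition 4.** *Let $\mathbf{P}_1,\ldots,\mathbf{P}_L$ be matrices whose columns together form an orthonormal basis of $V$. A **simultaneous factorization** of the losses is a representation*

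$$\ell_n(\mathbf{w})=g_n\big(z_1(\mathbf{w}),\ldots,z_L(\mathbf{w})\big),\qquad z_l(\mathbf{w})=f_l(\mathbf{P}_l^\intercal\mathbf{w}),$$

*by differentiable real-valued functions $f_l$ and $g_n$ that satisfy **monotonic covariation**: $\partial_l g_m\cdot\partial_l g_n\geq0$ pointwise, for all $l,m,n$.*

We call the $z_l$ **factors**. By orthonormality, the matrices $\boldsymbol{\tau}_l=\mathbf{P}_l\mathbf{P}_l^\intercal$ are orthogonal projections with $\sum_l\boldsymbol{\tau}_l=\mathbf{I}$ and $\mathbf{P}_k^\intercal\boldsymbol{\tau}_l=0$ for $k\neq l$. (Balduzzi writes "orthogonal basis"; unit length is implicit in his taking $\mathbf{P}_l\mathbf{P}_l^\intercal$ to be a projection.)

**Definition 5.** *A game is **strongly-typed** if its losses have a simultaneous factorization in which every $\boldsymbol{\tau}_l$ commutes with every player's projection.*

**Theorem 1** (Balduzzi, 2017, theorem 2). *Every strongly-typed game is safe.*

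*Proof.* Fix a point $\mathbf{w}$ and players $m,n$, and write $\boldsymbol{\pi}=\boldsymbol{\pi}_{\rho(m)}$. The update $\boldsymbol{\pi}\nabla\ell_m$ is the sum of the pieces $\mathbf{v}_l=\boldsymbol{\tau}_l\boldsymbol{\pi}\nabla\ell_m$, so it suffices to show $\langle\mathbf{v}_l,\nabla\ell_n\rangle\geq0$ whenever $\mathbf{v}_l\neq0$.

Commutativity gives $(\boldsymbol{\tau}_l\boldsymbol{\pi})^\intercal(\boldsymbol{\tau}_l\boldsymbol{\pi})=\boldsymbol{\pi}\boldsymbol{\tau}_l\boldsymbol{\pi}=\boldsymbol{\tau}_l\boldsymbol{\pi}$, so

$$\langle\mathbf{v}_l,\nabla\ell_m\rangle=\|\mathbf{v}_l\|^2>0.\tag{1}$$

Since $\mathbf{P}_k^\intercal\mathbf{v}_l=0$ for $k\neq l$, only the factor $z_l$ varies along $\mathbf{v}_l$. If $c$ is its derivative in that direction, then by the chain rule and monotonic covariation

$$\langle\mathbf{v}_l,\nabla\ell_m\rangle\,\langle\mathbf{v}_l,\nabla\ell_n\rangle=(c\,\partial_l g_m)(c\,\partial_l g_n)\geq0.\tag{2}$$

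Divide (2) by (1). $\square$

### 3.3. Comparison with the original proof

The original proof is itself short, so the gain is best measured by the steps removed. It proceeds as follows:

1. Invoke the simultaneous diagonalization of commuting symmetric matrices to obtain a common eigenbasis for all the projections.
2. Write the inner product as a sum over the basis vectors that the mover controls.
3. Expand each summand into a double sum over pairs of factors.
4. Show that the cross-terms vanish, and apply monotonic covariation to the terms that remain.

The proof above uses no diagonalization theorem and no change of basis. A single sum over factors replaces the triple sum, and cross-terms never arise. This is more than a change of notation, since rewriting the original calculation without coordinates would still leave the expansion and cancellation of steps 3 and 4. We never write out a gradient. Instead, the sign for the mover is known in advance by (1), and (2) passes it on to the other players.

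The proof also separates the hypotheses. Commutativity is used only in (1), and the form of the losses only in (2). The following example shows what goes wrong without (1).

*Example* 1 (commutativity cannot be dropped). Let $\ell_1(x,y)=x$ and $\ell_2(x,y)=y$, which factorize with $z_1=x$ and $z_2=y$. Let the two players control the lines spanned by $(1,-1)$ and $(1,1)$ respectively. The first player's update is $(\frac12,-\frac12)$. Its piece $\mathbf{v}_2=(0,-\frac12)$ does nothing for the mover and harms the second player, as does the update as a whole.

## 4. Finite Steps

Safety is a statement about infinitesimal harm. The same pieces $\mathbf{v}_l$ control the actual change in the losses, provided the players' preferences do not reverse during the step.

Say that a factorization has **fixed signs** if, for each $l$, the functions $g_n$ are either all nondecreasing or all nonincreasing in their $l^{\text{th}}$ argument throughout $\mathbb{R}^L$. This follows from monotonic covariation when the $g_n$ are linear, as they are in Balduzzi's quadratic and multilinear examples.

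**Proposition 1.** *Consider a strongly-typed game with fixed signs, a point $\mathbf{w}$, and a player $m$ with projection $\boldsymbol{\pi}$. Suppose that, for some $\beta\geq0$ and all $\mathbf{u}$ in the range of $\boldsymbol{\pi}$,*

$$\ell_m(\mathbf{w}+\mathbf{u})\leq\ell_m(\mathbf{w})+\langle\mathbf{u},\nabla\ell_m(\mathbf{w})\rangle+\tfrac{\beta}{2}\|\mathbf{u}\|^2.\tag{3}$$

*If $\eta>0$ and $\eta\beta<2$, then $\mathbf{w}'=\mathbf{w}-\eta\,\boldsymbol{\pi}\nabla\ell_m(\mathbf{w})$ satisfies $\ell_n(\mathbf{w}')\leq\ell_n(\mathbf{w})$ for every player $n$.*

Condition (3) is the usual smoothness bound from the analysis of gradient descent (Nesterov, 2004). It is imposed on the mover alone.

*Proof.* After replacing some factors by their negatives, we may assume every $g_n$ is nondecreasing in every argument. It then suffices to show that no factor increases. Define the pieces $\mathbf{v}_l$ as before. Only the $l^{\text{th}}$ piece affects $z_l$, so $z_l(\mathbf{w}')=z_l(\mathbf{w}-\eta\mathbf{v}_l)$, and we may assume $\mathbf{v}_l\neq0$.

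By commutativity $\mathbf{v}_l$ lies in the range of $\boldsymbol{\pi}$. Hence (1) and (3) give

$$\ell_m(\mathbf{w}-\eta\mathbf{v}_l)\leq\ell_m(\mathbf{w})-\eta\big(1-\tfrac{\eta\beta}{2}\big)\|\mathbf{v}_l\|^2<\ell_m(\mathbf{w}).$$

The points $\mathbf{w}$ and $\mathbf{w}-\eta\mathbf{v}_l$ agree on every factor other than $z_l$, and $g_m$ is nondecreasing. Therefore $z_l(\mathbf{w}-\eta\mathbf{v}_l)<z_l(\mathbf{w})$. $\square$

In a multilinear game each loss is linear in its owner's action, so (3) holds with $\beta=0$. If the game is strongly-typed with fixed signs, then an unconstrained gradient step by one player is harmless whatever its length.

*Example* 2 (fixed signs cannot be dropped). Let two players both control $x\in\mathbb{R}$, with $\ell_1(x)=x^2$ and $\ell_2(x)=\min(x,0)^2$. The game is strongly-typed with the single factor $z_1=x$, and $\ell_1$ satisfies (3) with $\beta=2$. A step by the first player with $\eta=\frac34$ moves $x=1$ to $x=-\frac12$, which raises $\ell_2$ from $0$ to $\frac14$.

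## 5. Conclusion

Strong-typing reduces safety to the case of a single factor. Commutativity ensures that a gradient step serves the mover on each factor separately, and monotonic covariation ensures that no other player opposes the mover there. Together these two facts prove Balduzzi's theorem in full, and with fixed signs they extend it to finite steps.
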